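\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\def \E {\mathbf{E}}
\def \P {\mathbf{P}}
\def \R {\mathbb{R}}
\def \btheta {\boldsymbol{\theta}}
\def \bPsi {\boldsymbol{\Psi}}
\def \bxi {\boldsymbol{\xi}}
\def \bomega {\boldsymbol{\omega}}
\def \Pol {\mathcal{P}}
\def \K {\mathcal{K}}
\def \LL {\mathcal{L}}
\def \Hs {\mathsf{H}}
\def \a {\mathfrak a}
\def \eps {\varepsilon}
\def \tilde {\widetilde}
\def \op {\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}

\begin{document}

\title{Local log-density estimation with fewer observations than parameters.
Sharp Fisher and Wilks-type theorems.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study Loader's local log-density estimator of fixed degree $k$ in a large
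dimension $d$, where the model has $p\sim d^k/k!$ parameters. We prove Fisher
and Wilks-type expansions that remain valid when the number $N$ of observations
in the window is much smaller than $p$. For $k\ge3$ the Fisher expansion has
vanishing relative error as soon as $N\gg p/d$. The likelihood ratio statistic
is asymptotically $\chi^2_p$ when $N\gg p/\sqrt d$ for odd $k$, and when
$N\gg p$ for even $k$.

The true density has to satisfy a dimension-free curvature condition and a
small bias condition. None of the three rates can be improved: for a flat
density we compute the leading error terms, including a bias of exact order
$p/N$ in the pointwise estimate.
\end{abstract}

\section{Introduction}

The local likelihood method of Loader \cite{Loader} fits a polynomial of degree
$k$ to the log-density inside a window. In dimension $d$ this polynomial has
$p\sim d^k/k!$ coefficients. To select the degree by a likelihood ratio, or to
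build a confidence set, one needs the Fisher and Wilks theorems. The curse of
dimension then becomes a concrete question: how large must the number $N$ of
observations in the window be, compared with $p$?

Dovgal \cite{Dovgal} proved finite-sample versions of both theorems for this
estimator by the method of Spokoiny \cite{Spokoiny12}, with model selection and
the dependence on dimension as his goals. His remainder is small only if
$N\gg p^3$. For general exponential families, Portnoy \cite{Portnoy} obtained
the $\chi^2$ approximation under moment conditions and $N\gg p^{3/2}$. The
later expansions of Spokoiny \cite{Spokoiny22}, which cover log-density models,
have relative error of order $\sqrt{p/N}$, so without a penalty they need
$N\gg p$ even at first order. Sharp thresholds are known in particular models:
$N\gg p^{3/2}$ in null logistic regression with Gaussian design \cite{CPZ}, and
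$N\gg d^2$ for Gaussian covariance tests \cite{HMZX}. The latter are the
counterpart of the degree $k=2$, and there the estimator is explicit.

We show that for $k\ge3$ the classical theory extends below $N=p$, and we find
its limits. When the bias is small, the answer is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l}
\hline
Statement & Sample size\\
\hline
Fisher expansion with relative error $o(1)$ & $N\gg p/d$\\
$\chi^2_p$ approximation, odd $k$ & $N\gg p/\sqrt d$\\
$\chi^2_p$ approximation, even $k$ & $N\gg p$\\
\hline
\end{tabular}
\end{center}
In no line can ``$\gg$'' be replaced by ``at least a large constant times''.
For example, a cubic fit has about $d^3/6$ parameters, and its likelihood ratio
obeys Wilks' theorem for $N\gg d^{5/2}$. The conditions of \cite{Portnoy} and
\cite{Dovgal} would require $N\gg d^{9/2}$ and $N\gg d^9$.

For $N\ll p$ the fitted log-density is far from the true one, so the usual
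localization near the true parameter is not available. We expand the likelihood
around a \emph{random} measure instead, namely the Gibbs measure whose energy
is the score polynomial. Although this polynomial is large, its Hessian in the
space variable is uniformly small as soon as $N\gg p/d$. We prove that such a
tilt changes the information matrix only by a bounded factor. We also prove
that, after a normalization, the tilted measure almost solves the likelihood
equations.

Several ingredients come from statistical mechanics. The score polynomial is a
relative of the Hopfield Hamiltonian with $k$-spin interactions, whose natural
scale is $N\asymp d^{k-1}$ \cite{BN}. Dividing a Gibbs weight by its
expectation and expanding it in $L^2$ is a standard high-temperature method
\cite{ALR}. A small Hessian is known to give functional inequalities for
discrete spins \cite{AJKPV}, and our lemma \ref{lem:lsi} adapts arguments of
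\cite{Ledoux,BB} to the continuous cube.

Throughout, $k\ge2$ is fixed and the kernel is the indicator of a cube. The
window may be the whole support, in which case the results describe the global
maximum likelihood estimator. We make no claim for $N$ below a constant
multiple of $p/d$, and we do not address the computation of the estimator.

\subsection{Estimator and key objects}

Let $X_1,\ldots,X_n\in\R^d$ be i.i.d.\ with density $f$. Fix a point $x_0$ and
a bandwidth $h$, and put $T_i=(X_i-x_0)/h$, $Q=[-1,1]^d$. Let $\Pol_l$ be the
space of polynomials of total degree at most $l$. The estimator $\tilde P$
maximizes
\begin{equation}
	L(P)=\sum_{T_i\in Q}P(T_i)-nh^d\int_Q e^{P(t)}dt ,\qquad P\in\Pol_k ,
\end{equation}
and $\tilde P(0)$ estimates $\log f(x_0)$. All statements are conditional on
the number $N$ of points in $Q$. We call these points $T_1,\ldots,T_N$. They
are i.i.d., and their law $F$ has density proportional to $f(x_0+ht)$ on $Q$.

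Fix a \textit{target} $P^\bullet\in\Pol_k$, for example the Taylor polynomial
of $\log f(x_0+ht)$. Let $\mu$ be the probability measure on $Q$ with density
proportional to $e^{P^\bullet}$. We write $\nu(G)=\int G\,d\nu$, and
$\|\cdot\|_{\kappa,\nu}$ for the norm of $L^\kappa(\nu)$. The symbols
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $|\cdot|$
is the Euclidean norm of a vector, matrix or tensor. For smooth $G$ we put
\[
	\Hs(G)=\sup_{t\in Q}\|\nabla^2G(t)\|_{\op} .
\]

The space $\Theta=\{q\in\Pol_k\colon\mu(q)=0\}$ has dimension
$p=\binom{d+k}{k}-1$. Let $\Pi$ be the orthogonal projection onto $\Theta$, and
let $\bPsi$ be a column of $p$ orthonormal elements of $\Theta$. Write
$P=P^\bullet+q+\mathrm{const}$ with $q\in\Theta$ and maximize over the
constant. Up to a term free of $q$, this turns $L$ into $N\LL(q)$, where
\begin{equation}
	\LL(q)=\frac1N\sum_{i=1}^Nq(T_i)-\log\mu(e^q) .
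\end{equation}
This function is strictly concave. Its maximizer is denoted by
$\tilde q=\bPsi^\top\tilde\btheta$. In these coordinates the target is
$\btheta=0$ and the \textit{information matrix} is $N\mathbf I_p$. The
\textit{likelihood ratio statistic} and the \textit{score vector} are
\begin{equation}
	W=2N\sup_{q\in\Theta}\LL(q) ,\qquad
	\bxi=\frac1{\sqrt N}\sum_{i=1}^N(\bPsi(T_i)-\bomega) ,
\end{equation}
where $\bomega=\E\bPsi(T_1)$. We also need $\Sigma=\Var\bPsi(T_1)$ and
\begin{equation}
\begin{aligned}
	\K(x,t)&=\bPsi(x)^\top\bPsi(t) , &
	J(x,t)&=(\bPsi(x)-\bomega)^\top\bPsi(t) ,\\
	\Delta(t)&=\K(t,t) , &
	J_i&=J(T_i,\cdot) ,\\
	g&=\frac1N\sum_iJ_i=\frac{\bPsi^\top\bxi}{\sqrt N} ,\qquad &
	g_2&=\frac1{N^2}\sum_{i<j}J_iJ_j ,\\
	s&=\frac{\Pi\Delta}{2N} , &
	U&=\frac1N\sum_{i\ne j}\langle J_i,J_j\rangle=2N\mu(g_2) .
\end{aligned}
\end{equation}
We call $g$ the \textit{score polynomial} and $s$ the \textit{shift}. The
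statistic $U$ is $|\bxi|^2$ without its diagonal terms. The polynomial $\Delta$
enters the bounds of \cite{Dovgal} through its maximum. Here its projection
onto the model produces the shift, and only the much smaller remaining part is
an error term.

\subsection{Plan of the article}

We use two levels of conditions, as in \cite{Dovgal}. Section \ref{sec:level1}
lists the properties required of the random measure. Section \ref{sec:level2}
states our assumptions on the density and the sample size. The theorems are
stated and proved in section \ref{sec:main}. Section \ref{sec:check} derives
the first level from the second. The appendix contains the inequalities for
polynomials in many variables and the computations for the flat density.

\section{Conditions, Level 1}
\label{sec:level1}

A \textit{pilot} consists of a polynomial $q_0\in\Theta$ and a continuous
function $u$. It defines a probability measure $\nu$ proportional to
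$e^{q_0-u}\mu$, and a \textit{residual} $r\in\Theta$ by
\[
	\langle r,v\rangle=\frac1N\sum_iv(T_i)-\nu(v) ,\qquad v\in\Theta .
\]
Put $\Phi(z)=\log\nu(e^{z-\nu(z)})\ge0$. Direct substitution gives, for all
$v\in\Theta$,
\begin{equation}
\label{eq:identity}
\begin{aligned}
	\LL(q_0+v)&=\LL_0+\langle r,v\rangle-\Phi(u+v) ,\\
	\LL_0&=\frac1N\sum_iq_0(T_i)-\log\mu(e^{q_0-u})-\nu(u) .
\end{aligned}
\end{equation}
Our pilot is built from
\[
	\lambda(t)=\log\E e^{g(t)} ,\qquad \rho=e^{g-\lambda} ,\qquad Z=\mu(\rho) ,
\]
and from a nonrandom approximation $s_0\in\Theta$ of the shift, given by lemma
\ref{lem:shift}:
\begin{equation}
\label{eq:pilot}
	q_0=g-s_0 ,\qquad u=\lambda-\mu(\lambda)-s_0 ,\qquad \nu=Z^{-1}\rho\,\mu .
\end{equation}
Thus $u$ is nonrandom, and $\E\rho(t)=1$ for every $t$. The four conditions
below involve a constant $\a\ge1$ and a radius $\delta>0$.

\subsection{Identification Condition}
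\begin{description}
\item[$(\mathcal I)$] For all $v\in\Theta$,
$\ \a^{-1}\|v\|\le\|v-\nu(v)\|_{2,\nu}\le\|v-\nu(v)\|_{3,\nu}\le\a\|v\|$.
\end{description}
This compares the information under $\nu$ and under $\mu$. It does not require
the two measures to be close.

\subsection{Small Residual Condition}
\begin{description}
\item[$(\mathcal R)$] $\|r\|\le\a\delta$.
\end{description}
The moments of $\nu$ up to order $k$ must almost match the empirical ones.

\subsection{Exponential Moment Condition}
\begin{description}
\item[$(\mathcal E)$] $\nu(|u|^3e^{|u|})\le(\a\delta)^3$.
\end{description}
The measure $\nu$ need not belong to the model, and $u$ measures the
discrepancy.

\subsection{Concentration Condition}
\begin{description}
\item[$(\mathcal C)$] $100\,\a^8\delta\le1$.
\end{description}
The radius $\delta$ refers to the distance from the pilot. It can be small
while the distance $\sqrt{p/N}$ from the target is large.

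\section{Constants, Level 2}
\label{sec:level2}

The following assumptions are in force in the rest of the article.

\subsection{Small Curvature Condition}

Put $w_i=1-t_i^2$. We assume that, for some constant $a_0>0$,
\begin{equation}
\label{eq:curvature}
	\Hs(P^\bullet)\le1/5 ,\qquad \mu(w_i)\ge a_0\quad(i=1,\ldots,d) .
\end{equation}
In a correctly specified model the first inequality reads
$h^2\|\nabla^2\log f\|_{\op}\le1/5$ on the window. The second one holds with
$a_0=\frac23e^{-2A}$ if $|\partial_iP^\bullet|\le A$ on $Q$ for all $i$. The
coordinates may be dependent. In contrast with \cite{Dovgal}, the oscillation
of the log-density need not be small, and it may be of order $d$.

\subsection{Small Bias Condition}

We assume that $dF/d\mu\le2$, and we measure the bias by
\begin{equation}
	b=\|dF/d\mu-1\| .
\end{equation}
It follows that $|\bomega|\le b\le1$ and $\Sigma\preceq2\mathbf I_p$. If
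$|\log f(x_0+ht)-P^\bullet(t)|\le B\le1/3$ on $Q$, the condition holds with
$b\le e^{2B}-1$.

\subsection{Effective Sample Size Condition}

Define
\begin{equation}
	M=d^{\lfloor3k/2\rfloor} ,\quad
	\beta^2=\frac{d^{k-1}}N ,\quad
	\eta^2=\frac M{N^2} ,\quad
	\eps=\beta+\eta ,\quad
	\delta=\eta+b .
\end{equation}
We assume that $\eps+b$ is below a small constant depending on $k$ and $a_0$.
For $k\ge3$ we have $\eta\le\beta^2$, so the requirement on the sample size is
just $N\ge Cp/d$. For $k=2$ it is $N\ge Cd^{3/2}$.

The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$,
depend only on $k$ and $a_0$. The symbol $O_P$ has a finite-sample meaning. We
write $Y=O_P(y)$ if for every $\alpha>0$ there are $c_\alpha,C_\alpha>0$,
depending only on $k,a_0,\alpha$, such that
\[
	\P\big(Y\text{ is defined and }|Y|\le C_\alpha y\big)\ge1-\alpha
	\qquad\text{whenever }\eps+b\le c_\alpha .
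\]
For polynomials, $O_P$ and $o_P$ refer to the norm $\|\cdot\|$. Since
$p\asymp d^k$, a comparison of exponents gives the following bounds, which we
use freely:
\begin{equation}
\label{eq:scales}
	\frac{\sqrt p}N\lesssim\beta^2d^{1-k/2} ,\qquad
	\frac{p^2}{N^3}\lesssim\beta^2\eta^2 ,\qquad
	\frac{p^3}{dN^4}\lesssim\eta^4 ,\qquad
	p\lesssim N^2\eta^2\lesssim N\beta^2p .
\end{equation}

\section{Main Theorems}
\label{sec:main}

\subsection{Concentration Result}

\begin{theorem}
\label{th:concentration}
Suppose that a pilot satisfies $(\mathcal I)$, $(\mathcal R)$, $(\mathcal E)$,
$(\mathcal C)$. Then $\tilde q$ exists, and
\begin{equation}
	\|\tilde q-q_0\|\le20\a^3\delta ,\qquad
	|\LL(\tilde q)-\LL_0|\le20\a^4\delta^2 .
\end{equation}
\end{theorem}

\begin{remark}
The statement is deterministic. It uses the information at the single measure
$\nu$ and needs no control of $\nabla^2\LL$ on a neighbourhood.
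\end{remark}

\begin{proof}
For real $z$ we have $z^3/6\le e^z-1-z-z^2/2\le|z|^3e^{|z|}/6$, and for
$x\ge-1/2$ we have $x-x^2\le\log(1+x)\le x$. Hence, if $\nu(z)=0$ and
$\|z\|_{3,\nu}\le1$,
\begin{equation}
\label{eq:Phi}
	\tfrac12\nu(z^2)-\nu(|z|^3)\le\Phi(z)\le\tfrac12\nu(z^2)+\nu(|z|^3e^{|z|}) .
\end{equation}
Also $\Phi(u)\le\nu(e^u-1-u)\le\a^2\delta^2$ by $(\mathcal E)$.

Let $\|v\|=20\a^3\delta$ and $z=u+v-\nu(u+v)$. Conditions $(\mathcal I)$ and
$(\mathcal E)$ give $\|z\|_{2,\nu}\ge19\a^2\delta$ and
$\|z\|_{3,\nu}\le22\a^4\delta$. By $(\mathcal C)$ we get $\|z\|_{3,\nu}\le1$ and
$\nu(|z|^3)\le107\a^4\delta^2$. Now (\ref{eq:identity}), (\ref{eq:Phi}) and
$(\mathcal R)$ yield
\[
	\LL(q_0+v)-\LL(q_0)=\langle r,v\rangle+\Phi(u)-\Phi(z)
	\le(20+1-180+107)\,\a^4\delta^2<0 .
\]
A concave function that is smaller on a sphere than at its centre attains its
global maximum inside the sphere. Finally,
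\[
	-\Phi(u)\le\LL(\tilde q)-\LL_0\le\|r\|\,\|\tilde q-q_0\| .
\]
\textbf{Theorem \ref{th:concentration} is proved.}
\end{proof}

\subsection{Fisher Theorem}

\begin{theorem}
\label{th:fisher}
Under the conditions of section \ref{sec:level2},
\begin{equation}
\label{eq:fisher}
	\tilde q=g-s+O_P\big(\sqrt M/N+b\big) .
\end{equation}
In particular,
\begin{equation}
\label{eq:fisher2}
	\big|\sqrt N\,\tilde\btheta-\bxi\big|
	=O_P\Big(\sqrt p\cdot\sqrt{\frac p{Nd}}+\sqrt N\,b\Big) .
\end{equation}
\end{theorem}

\begin{remark}
The length of $\bxi$ is of order $\sqrt p$. Apart from the bias, the relative
error in (\ref{eq:fisher2}) is therefore $\sqrt{p/(Nd)}$, which is smaller by a
factor $\sqrt d$ than the rate $\sqrt{p/N}$ of the general theory
\cite{Spokoiny22}.
\end{remark}

\begin{proof}
By section \ref{sec:check}, the pilot (\ref{eq:pilot}) satisfies the four
conditions with probability at least $1-\alpha$, with $\delta=\eta+b$ and
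$\a=\a(k,a_0,\alpha)$. Theorem \ref{th:concentration} gives
$\tilde q=g-s_0+O_P(\delta)$. By lemma \ref{lem:shift},
$\|s-s_0\|\lesssim\eta$ and $\sqrt N\|s\|\lesssim\beta\sqrt p$. It remains to
recall that $\sqrt N\eta\lesssim\beta\sqrt p$.

\noindent\textbf{Theorem \ref{th:fisher} is proved.}
\end{proof}

\subsection{Wilks Theorem}

\begin{theorem}
\label{th:wilks}
Under the conditions of section \ref{sec:level2},
\begin{equation}
\label{eq:wilks}
	W=p+U+O_P\Big(\eps\sqrt p+\frac MN+\sqrt N\,b+Nb^2\Big) .
\end{equation}
Suppose that $d\to\infty$ with $k,a_0$ fixed, that $Nb^2=o(\sqrt p)$, and that
\begin{equation}
\label{eq:threshold}
	\frac{N\sqrt d}p\to\infty\quad\text{if $k$ is odd} ,\qquad
	\frac Np\to\infty\quad\text{if $k$ is even} .
\end{equation}
Then
\begin{equation}
\label{eq:chi}
	\sup_x\big|\P(W\le x)-\P(\chi^2_p\le x)\big|\to0 .
\end{equation}
\end{theorem}

\begin{remark}
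The theorem calibrates likelihood-based confidence sets, and also the test that
selects the degree. Let $P^\bullet\in\Pol_{k'}$ with $2\le k'<k$, and let
$W',p'$ correspond to the degree $k'$. Under the assumptions of
(\ref{eq:chi}), the expansion (\ref{eq:wilks}) gives $W'=p'+o_P(\sqrt p)$.
Hence the observable statistic
\[
	2\max_{\Pol_k}L-2\max_{\Pol_{k'}}L=W-W'
\]
is asymptotically $\chi^2_{p-p'}$ in the sense of (\ref{eq:chi}). For example,
a log-quadratic model can be tested against a log-cubic one with the textbook
quantile when $N\gg d^{5/2}$.
\end{remark}

\begin{proof}
For $v\in\Theta$ we have
$N^{-1}\sum_iv(T_i)=\langle v,g+\bomega^\top\bPsi\rangle$. Thus, for the pilot
(\ref{eq:pilot}),
\[
	\LL_0=\langle g-s_0,\,g+\bomega^\top\bPsi\rangle-\mu(\lambda)-\log Z-\nu(u) .
\]
We treat the terms in turn. By (\ref{eq:Psi}), the function
$|\bPsi-\bomega|^2$ has gradient $O(d^{k-1/2})$. By lemma \ref{lem:lsi} and
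$F\le2\mu$, its variance under $F$ is $O(d^{2k-1})$. Therefore
$N\|g\|^2=U+\tr\Sigma+O_P(\beta\sqrt p)$, and by (\ref{eq:linear})
\[
	2N\langle g,g+\bomega^\top\bPsi\rangle
	=2U+2\tr\Sigma+O_P(\beta\sqrt p+\sqrt N\,b) .
\]
By lemma \ref{lem:shift}, $2Ns_0=\Delta-p-2Nu_0$ with $\mu(u_0)=0$ and
$\|u_0\|\lesssim\eta$. So $|F(u_0)|\lesssim\eta b$. Moreover
$\langle s_0,\bomega^\top\bPsi\rangle=F(s_0)$,
$F(\Delta)=\tr\Sigma+|\bomega|^2$ and $\sqrt N\|s_0\|\lesssim\beta\sqrt p$.
Hence
\[
	2N\langle s_0,g+\bomega^\top\bPsi\rangle
	=\tr\Sigma-p+O_P(\beta\sqrt p+N\eta b+b^2) .
\]
Lemmas \ref{lem:lambda}, \ref{lem:R} and \ref{lem:E} give, respectively,
\begin{align*}
	2N\mu(\lambda)&=\tr\Sigma+2N\mu(\lambda_3) ,\\
	2N\log Z&=U+O_P(\beta\sqrt p) ,\\
	2N\nu(u)&=O_P(\delta\sqrt N+\delta\sqrt p) .
\end{align*}
When we add up, the traces cancel, and (\ref{eq:scales}) leaves
\begin{equation}
\label{eq:L0}
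	2N\LL_0=p+U-2N\mu(\lambda_3)+O_P\big(\eps\sqrt p+\sqrt N\,b+N\eta b\big) .
\end{equation}
Here $|\mu(\lambda_3)|\lesssim\eta^2$ by lemma \ref{lem:lambda}, and
$W-2N\LL_0=O_P(N\delta^2)$ by theorem \ref{th:concentration}. This proves
(\ref{eq:wilks}).

Condition (\ref{eq:threshold}) says exactly that $M/N=o(\sqrt p)$. Together
with $Nb^2=o(\sqrt p)$ it implies $\eps+b\to0$, so $W=p+U+o_P(\sqrt p)$.

We now use Hall's theorem \cite[Theorem 1]{Hall}. Let $H$ be a symmetric
kernel, depending on $N$, with $\E H(x,T_1)=0$, and put
$G(x,y)=\E H(x,T_1)H(y,T_1)$. If
\[
	\E G(T_1,T_2)^2+N^{-1}\E H(T_1,T_2)^4=o\big((\E H(T_1,T_2)^2)^2\big) ,
\]
then $N^{-1}\sum_{i\ne j}H(T_i,T_j)$ is asymptotically normal with mean zero
and variance $2\E H^2$. Take
$H(x,y)=(\bPsi(x)-\bomega)^\top(\bPsi(y)-\bomega)$. Then
$\E H^2=|\Sigma|^2\sim p$ by (\ref{eq:Sigma}), $\E G^2=\tr\Sigma^4\le16p$, and
$\E H^4\lesssim p^2$ by lemma \ref{lem:poly}. So $U/\sqrt{2p}$ is
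asymptotically standard normal. The same is true of $(\chi^2_p-p)/\sqrt{2p}$,
and (\ref{eq:chi}) follows.

\noindent\textbf{Theorem \ref{th:wilks} is proved.}
\end{proof}

\subsection{Accurate Result for the Flat Density}

We speak of the \textit{flat case} when $f$ is constant on the window and
$P^\bullet=\log f(x_0)$. Then $F=\mu$ is uniform and $b=0$. Put
$m=\lfloor k/2\rfloor$ and
\[
	B_k=\begin{cases}
		\dfrac1{6\,(m!)^3} , & k\text{ even},\\[3mm]
		\dfrac{2-(4/5)^{m+1}}{4\,(m!)^2(m+1)!} , & k\text{ odd},
	\end{cases}
	\qquad\quad
	\Gamma_k=\frac{(-1)^{m+1}}2\binom{k-1}m .
\]

\begin{theorem}
\label{th:flat}
In the flat case, let $d\to\infty$ and $\eps\to0$. (For $k\ge3$ the latter
means $Nd/p\to\infty$.) Then
\begin{align}
	W&=p+U+\big(B_k+o_P(1)\big)\frac MN+o_P(\sqrt p) ,
	\label{eq:flatW}\\
	\tilde q&=g-s-\Pi g_2+o_P(\eta) ,
	\label{eq:flatq}\\
	\tilde P(0)&=\log\frac N{n(2h)^d}+g(0)+\big(\Gamma_k+o_P(1)\big)\frac pN .
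	\label{eq:flat0}
\end{align}
In particular, in this range (\ref{eq:chi}) holds if and only if
(\ref{eq:threshold}) does.
\end{theorem}

\begin{remark}
The term $B_kM/N$ is the leading part of the Bartlett correction, which is
classical for fixed $p$ \cite{MC}. The theorem shows that it stays accurate for
$N\ll p$. For $k=3$ it displaces $W$ by $0.17\sqrt3\,d^{5/2}/N$ standard
deviations.

Theorem \ref{th:fisher} is sharp as well. By lemma \ref{lem:g2},
$\|\Pi g_2\|$ has exact order $\eta$. By lemma \ref{lem:legendre},
$\sqrt N\|s\|\asymp\beta\sqrt p$, and $\eta=o(\|s\|)$ for $k\ge3$. So if
$N=Cp/d$ with a large fixed $C$, then (\ref{eq:fisher}) shows that the relative
error in (\ref{eq:fisher2}) does not tend to zero.
\end{remark}

\begin{remark}
The first two terms of (\ref{eq:flat0}) form the usual first-order
approximation, and $g(0)$ is centred with variance of order $d^m/N$. The third
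term is present although the model is exact, and it exceeds the noise as long
as $N\ll p^2/d^m$. A rule for choosing $h$ and $k$ that balances only the
approximation error and the variance misses this term.
\end{remark}

\begin{proof}
In the flat case we take $s_0=s$, which lemma \ref{lem:legendre} allows. With
$M_3$ and $M_\perp$ from that lemma, lemmas \ref{lem:lambda} and \ref{lem:E}
give
\begin{equation}
\label{eq:flatu}
	\|\Pi u\|\lesssim\eta^2 ,\qquad
	\|u\|^2=\frac{M_\perp}{4N^2}+o(\eta^2) ,\qquad
	\mu(\lambda_3)=\frac{M_3}{6N^2}+o(\eta^2) .
\end{equation}
Put $R=\Pi g_2$. By lemma \ref{lem:R}, $R=O_P(\eta)$ and $r=-R+o_P(\eta)$.

\textit{Step 1.} We claim that, for any fixed $A$ and uniformly in
$\|v\|\le A\eta$,
\begin{equation}
\label{eq:var}
	\Var_\nu(u+v)=\|u\|^2+\|v\|^2+o_P(\eta^2) .
\end{equation}
By lemmas \ref{lem:I} and \ref{lem:cov},
$\Var_\nu v=(1+O_P(\eps))\|v\|^2$ uniformly in $v\in\Theta$. The bounds
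(\ref{eq:linear}), applied to $u$ and $u^2$, give
$\Var_\nu u=\|u\|^2+o_P(\eta^2)$. The cross term equals
\[
	\Cov_\nu(u,v)=Z^{-1}\langle\Pi(\rho u),v\rangle-\nu(u)\langle g-r,v\rangle .
\]
Here $\Pi(\rho u)=O_P(\eps\eta)$ by (\ref{eq:flatu}) and (\ref{eq:projected}).
By lemma \ref{lem:E},
\[
	|\nu(u)|\,\|g-r\|=O_P\big(\eta\sqrt p/N+\eta p/N^{3/2}\big)=o_P(\eta) .
\]
This proves (\ref{eq:var}).

\textit{Step 2.} By (\ref{eq:identity}), (\ref{eq:var}) and the lower bound in
(\ref{eq:Phi}), uniformly in $\|v\|\le A\eta$,
\begin{equation}
\label{eq:quadratic}
	\LL(q_0+v)\le\LL_0+\tfrac12\|R\|^2-\tfrac12\|u\|^2
	-\tfrac12\|v+R\|^2+o_P(\eta^2) .
\end{equation}
We check that equality holds at $v=-R$. Lemma \ref{lem:g2} gives
$\Hs(R)=O_P(\beta^2)$. Lemmas \ref{lem:I} and \ref{lem:poly} give
$\|\nabla R\|_{2,\nu}+\|R-\nu(R)\|_{6,\nu}=O_P(\eta)$. By (\ref{eq:moments}),
$\nu(e^{4|R-\nu(R)|})=O_P(1)$. Lemma \ref{lem:E} gives the same sixth and
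exponential moment bounds for $u$. So $z=u-R-\nu(u-R)$ satisfies
$\nu(|z|^3e^{|z|})=O_P(\eta^3)$, and the upper bound in (\ref{eq:Phi}) gives
the equality.

Since $\tilde q-q_0=O_P(\eta)$ by theorem \ref{th:concentration}, we conclude
that (\ref{eq:flatq}) holds and that
\[
	W=2N\LL_0+N\|R\|^2-N\|u\|^2+o_P(M/N) .
\]
Insert (\ref{eq:L0}), (\ref{eq:flatu}) and lemma \ref{lem:g2}:
\[
	W=p+U+\frac1N\Big(-\frac{M_3}3+\frac{M_3}2-\frac{M_\perp}4\Big)
	+o_P\Big(\frac MN+\sqrt p\Big) .
\]
Lemma \ref{lem:legendre} gives $M_3/6-M_\perp/4\sim B_kM$, which proves
(\ref{eq:flatW}). As $B_k>0$ and $U/\sqrt{2p}$ is asymptotically standard
normal, (\ref{eq:chi}) is equivalent to $M/N=o(\sqrt p)$.

\textit{Step 3.} Maximization over the constant term gives
\[
	\tilde P(0)=\log\frac N{n(2h)^d}+\tilde q(0)-\log\mu(e^{\tilde q}) .
\]
By (\ref{eq:fisher2}) and (\ref{eq:wilks}),
\[
	\log\mu(e^{\tilde q})=\langle\tilde q,g\rangle-\frac W{2N}
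	=(1+o_P(1))\frac p{2N} .
\]
On $\Theta$, evaluation at $0$ is the scalar product with $\K(0,\cdot)$, whose
squared norm is $\Delta(0)\asymp d^m$. Since $d^{m/2}\eta\lesssim p/N$, the
remainder in (\ref{eq:flatq}) contributes $o_P(p/N)$ to $\tilde q(0)$. By
(\ref{eq:linear}), $R(0)=O_P(d^{m/2}\sqrt p/N)=o_P(p/N)$. Finally, lemma
\ref{lem:legendre} gives
\[
	s(0)+\frac p{2N}\sim\frac p{2N}\sum_{j=0}^m(-1)^j\binom kj
	=-\Gamma_k\frac pN .
\]
\textbf{Theorem \ref{th:flat} is proved.}
\end{proof}

\section{Checking Conditions}
\label{sec:check}

This section relies only on lemmas \ref{lem:lsi}--\ref{lem:shift} of the
appendix.

\subsection{The Normalizing Function}

Put $\Lambda(y)=\log\E\exp\big(y^\top(\bPsi(T_1)-\bomega)\big)\ge0$, so that
$\lambda(t)=N\Lambda(\bPsi(t)/N)$.

\begin{lemma}
\label{lem:lambda}
We have $\Lambda(y)\lesssim|y|^2$ for $|y|\le cd^{1-k/2}$. Define $\lambda_3$
by $\lambda=\bPsi^\top\Sigma\bPsi/(2N)+\lambda_3$. Then
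\begin{gather*}
	0\le\lambda\lesssim p/N ,\qquad
	\Hs(\lambda)\lesssim\beta^2 ,\qquad
	\sup_Q|\nabla\lambda_3|\lesssim\eta^2 ,\\
	\mu(\lambda_3)=\frac{(F\otimes\mu)(J^3)}{6N^2}+O(\beta^2\eta^2)=O(\eta^2) .
\end{gather*}
\end{lemma}

\begin{proof}
The derivatives of $\Lambda$ at $y$ are cumulants of $\bPsi-\bomega$ under a
tilted law, whose density with respect to $\mu$ is at most
$2\exp(y^\top(\bPsi-\bomega))$. For $|y|\le cd^{1-k/2}$ this density is bounded
in $L^2(\mu)$, by (\ref{eq:exp}). So by lemma \ref{lem:poly}(b) the derivatives
of orders $2,3,4$ are bounded multilinear forms on this ball. Also
$\Lambda(0)=0$, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=\Sigma$.

By (\ref{eq:Psi}) and (\ref{eq:scales}), the point $y=\bPsi(t)/N$ lies in the
ball. This gives the bounds on $\Lambda$ and $\lambda$. For a unit vector $e$,
(\ref{eq:Psi}) yields
\begin{align*}
	\partial_e^2\lambda&=\nabla\Lambda(y)^\top\partial_e^2\bPsi
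		+N^{-1}\partial_e\bPsi^\top\nabla^2\Lambda(y)\,\partial_e\bPsi
		=O(d^{k-1}/N) ,\\
	\partial_e\lambda_3&=(\nabla\Lambda(y)-\Sigma y)^\top\partial_e\bPsi
		=O(d^{(3k-1)/2}/N^2)=O(\eta^2) .
\end{align*}
Taylor's formula gives $\lambda_3(t)=\E J(T_1,t)^3/(6N^2)+O(p^2/N^3)$. Finally
$J(x,t)=\K(x,t)-\bomega^\top\bPsi(t)$, so H\"older's inequality and lemma
\ref{lem:kernel} give
\[
	(F\otimes\mu)(J^3)=\langle dF/d\mu,\,\K^31\rangle+O(p)=O(M) .
\]
\textbf{Lemma \ref{lem:lambda} is proved.}
\end{proof}

\subsection{Small Residual Condition $(\mathcal R)$}

\begin{lemma}
\label{lem:R}
Write $\rho=1+g+g_2+\zeta$. For every nonrandom $v\in L^2(\mu)$ with $\|v\|=1$,
\begin{gather}
	\E\langle g,v\rangle^2\lesssim\frac1N ,\qquad
	\E\langle g_2,v\rangle^2\lesssim\frac p{N^2} ,\qquad
	\E\langle\zeta,v\rangle^2\lesssim\frac{\beta^2p}{N^2} ,
	\label{eq:linear}\\
	\E\|\Pi(gv)\|^2\lesssim\beta^2 ,\qquad
	\E\|\Pi(g_2v)\|^2\lesssim\eta^2 ,\qquad
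	\E\|\Pi(\zeta v)\|^2\lesssim\eps^2\eta^2 ,
	\label{eq:projected}
\end{gather}
where the first bound in (\ref{eq:projected}) assumes $\mu(v)=0$. Consequently
$U=O_P(\sqrt p)$,
\[
	Z=1+\frac U{2N}+O_P\Big(\frac{\beta\sqrt p}N\Big) ,\qquad
	r=\bomega^\top\bPsi-\Pi g_2+O_P(\eps\eta)=O_P(\delta) .
\]
\end{lemma}

\begin{proof}
We identify a kernel on $Q\times Q$ with its integral operator on $L^2(\mu)$.
Products, powers and exponentials of kernels are always \emph{pointwise}. For
positive semidefinite kernels, products preserve the order $\preceq$, and
\begin{equation}
\label{eq:schur}
	\|V'V''\|_{\op}\le\|V'\|_{\op}\sup_tV''(t,t) .
\end{equation}
Both facts are due to Schur. They follow by writing
$V''(t,t')=\E\,Y(t)Y(t')$, so that
$\langle v,(V'V'')v\rangle=\E\langle vY,V'(vY)\rangle$. If a centred random
function $Y$ has covariance kernel $C_Y$, then
\[
	\E\langle Y,v\rangle^2\le\|C_Y\|_{\op} ,\qquad
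	\E\|\Pi(Yv)\|^2\le\|\K C_Y\|_{\op} .
\]
Put $V=4\K/N$. As $\Sigma\preceq2\mathbf I_p$, we have $C_g\preceq V/2$ and
$C_{g_2}\preceq V^2/8$. The four bounds for $g$ and $g_2$ now follow from
$\|\K\|_{\op}=1$ and lemma \ref{lem:kernel}.

\textit{One observation.} We have $\rho=\prod_i(1+A_i)$, where
\[
	A(x,t)=e^{(J(x,t)-\lambda(t))/N}-1 ,\qquad A_i=A(T_i,\cdot) ,\qquad
	\E A_i=0 .
\]
Put $D=A-J/N$, $D_i=D(T_i,\cdot)$ and $V_1=2NC_{D_1}$. With $z=J/N$,
\[
	|A|\le(|z|+\lambda/N)e^{|z|} ,\qquad |D|\le(z^2+\lambda/N)e^{|z|} .
\]
For any fixed value of one variable, $z$ is a polynomial of norm
$O(\sqrt p/N)$ in the other, so (\ref{eq:exp}) and lemma \ref{lem:poly}(b)
apply to it. This gives $\E D_1(t)^2\lesssim p^2/N^4$ for every $t$.

The derivative of $D$ in $x$ along a unit vector $e$ is $A\,\partial_eJ/N$. By
(\ref{eq:Psi}) and H\"older's inequality, its norm as a function of $t$ is
$O(pd^{-1/2}N^{-2})$. This bounds the gradient of
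$x\mapsto\langle D(x,\cdot),v\rangle$. That function is centred under
$F\le2\mu$, so the Poincar\'e inequality of lemma \ref{lem:lsi} bounds its
second moment. We have shown that
\begin{equation}
\label{eq:V1}
	\sigma_1:=\sup_tV_1(t,t)\lesssim\frac{p^2}{N^3}\lesssim\beta^2\eta^2 ,\qquad
	\|V_1\|_{\op}\lesssim\frac{p^2}{dN^3} .
\end{equation}

\textit{The product.} Expand $\prod_i(1+A_i)$. Terms that involve different
sets of observations are uncorrelated. The parts of $\zeta$ of orders one and
two are
\[
	\sum_iD_i ,\qquad \sum_{i<j}\big(D_iD_j+D_iJ_j/N+J_iD_j/N\big) .
\]
Their covariances are $\preceq V_1$ and $\preceq VV_1+V_1^2/2$. Since
$NC_{A_1}\preceq V+V_1$, the part of order $j\ge3$ has covariance
$\preceq(V+V_1)^j/j!$. With $V_3=\sum_{j\ge3}V^j/j!$, summation gives
\[
	C_\zeta\preceq(1+V+V^2/2)(e^{V_1}-1)+V_3\,e^{V_1} .
\]
As $|V_3|\le|V|^3e^{|V|}$, the Hilbert--Schmidt norms of $V_3$ and $\K V_3$ are
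$O(p^{3/2}/N^3)$ and $O(p^2/N^3)$. By (\ref{eq:schur}), (\ref{eq:V1}) and lemma
\ref{lem:kernel},
\begin{align*}
	\|C_\zeta\|_{\op}&\lesssim\|V_1\|_{\op}
		+\sigma_1\Big(\frac1N+\frac p{N^2}\Big)+\frac{p^{3/2}}{N^3}
		\lesssim\frac{\beta^2p}{N^2} ,\\
	\|\K C_\zeta\|_{\op}&\lesssim\sigma_1+\frac{\|\K^2V_1\|_{\op}}N
		+\sigma_1\eta^2+\frac{p^2}{N^3} .
\end{align*}
To bound $\K^2V_1$, split $vD_1$ into its $\mu$-mean and the rest, and use
(\ref{eq:K2}) with $j=0$ and $j=1$:
\[
	\frac{\langle v,(\K^2V_1)v\rangle}{2N}
	=\E\langle vD_1,\K^2(vD_1)\rangle
	\lesssim p\,\E\langle v,D_1\rangle^2+\frac pd\,\E\|vD_1\|^2
	\lesssim\frac{p^3}{dN^4}\lesssim\eta^4 .
\]
This completes (\ref{eq:linear}) and (\ref{eq:projected}).

Taking $v=1$ gives the claims on $U$ and $Z$. It also gives
$\Pi\rho=g+\Pi g_2+O_P(\eps\eta)=O_P(\sqrt{p/N})$. Finally,
$r=g+\bomega^\top\bPsi-Z^{-1}\Pi\rho$, and
$(1-Z^{-1})\Pi\rho=O_P(p/N^{3/2})=O_P(\beta\eta)$.

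\noindent\textbf{Lemma \ref{lem:R} is proved.}
\end{proof}

\subsection{Exponential Moment Condition $(\mathcal E)$}

\begin{lemma}
\label{lem:E}
With $u_0$ from lemma \ref{lem:shift}, we have
$\|u-u_0\|\lesssim\beta^2b+\eta^2$ and $\|u\|_{6,\mu}\lesssim\delta$. Moreover,
\[
	\|u\|_{6,\nu}=O_P(\delta) ,\qquad \nu(e^{4|u|})=O_P(1) ,\qquad
	\nu(u)=O_P\Big(\frac\delta{\sqrt N}+\frac{\delta\sqrt p}N\Big) .
\]
In particular, $\nu(|u|^3e^{|u|})=O_P(\delta^3)$.
\end{lemma}

\begin{proof}
We have
$\Sigma-\mathbf I_p=\mu\big((dF/d\mu-1)\bPsi\bPsi^\top\big)-\bomega\bomega^\top$.
So (\ref{eq:K2}) with $j=1$ gives
\begin{equation}
\label{eq:Sigma}
	|\Sigma-\mathbf I_p|\lesssim b\,d^{(k-1)/2} .
\end{equation}
The difference $u-u_0$ is the $\mu$-centred version of
$\bPsi^\top(\Sigma-\mathbf I_p)\bPsi/(2N)+\lambda_3$. By (\ref{eq:form}), the
gradient of the first summand has norm $O(\beta^2b)$. The gradient of the
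second is uniformly $O(\eta^2)$. Applying lemma \ref{lem:poly}(b) to the
polynomial parts, we get
\[
	\|\nabla(u-u_0)\|_{6,\mu}\lesssim\beta^2b+\eta^2 ,\qquad
	\|\nabla u\|_{6,\mu}\lesssim\delta .
\]
Now (\ref{eq:moments}) gives the first two claims. Since
$\Hs(u)\le\Hs(\lambda)+\Hs(s_0)\lesssim\beta^2$, it also gives
$\|u\|_{\kappa,\mu}\lesssim\kappa(\delta+\beta^2)$ for all $\kappa\ge2$. Hence
$\mu(e^{4|u|})\le2$.

For nonrandom $G\ge0$ we have $\E\mu(\rho G)=\mu(G)$, and $Z^{-1}=O_P(1)$ by
lemma \ref{lem:R}. So $\nu(G)=O_P(\mu(G))$ by Markov's inequality, which
transfers the two moment bounds to $\nu$. The bound on
$\nu(u)=Z^{-1}\langle\rho-1,u\rangle$ follows from (\ref{eq:linear}).

\noindent\textbf{Lemma \ref{lem:E} is proved.}
\end{proof}

\subsection{Identification Condition $(\mathcal I)$}

\begin{lemma}
\label{lem:hessian}
For $I\subseteq\{1,\ldots,N\}$ put $g_I=N^{-1}\sum_{i\in I}J_i$. For every
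nonrandom linear operator $A$ on $\Theta$,
\[
	\E\,\Hs(Ag_I)\lesssim\beta\|A\|_{\op} .
\]
\end{lemma}

\begin{proof}
Let $q\in\Pol_k$ and $t,z\in Q$. The Markov brothers' inequality on the
segments from $t$ to $z$ and from $t$ to $0$ gives
$|z^\top\nabla q(t)|\le4k^2\sup_Q|q|$. So $\sup_Q|q|$ is at most twice the
maximum of $|q|$ over a grid of mesh $1/(8k^2)$. Combine this grid with a
$1/4$-net of the unit sphere. We obtain at most $C^d$ pairs $(t,e)$ such that
$\Hs(q)\le4\max|\partial_e^2q(t)|$ for all $q\in\Pol_k$.

Assume $\|A\|_{\op}=1$. Each variable $Y=\pm\partial_e^2(Ag_I)(t)$ has the form
$N^{-1}\sum_{i\in I}y^\top(\bPsi(T_i)-\bomega)$, where
$|y|\lesssim d^{k/2-1}$ by (\ref{eq:Psi}). Take $x=d/\beta$. Then
$|xy/N|\lesssim\beta d^{1-k/2}$, and lemma \ref{lem:lambda} gives
\[
	\log\E e^{xY}\le N\Lambda(xy/N)\lesssim x^2d^{k-2}/N=d .
\]
Therefore $\E\max Y\le x^{-1}\log\sum\E e^{xY}\lesssim d/x=\beta$.

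\noindent\textbf{Lemma \ref{lem:hessian} is proved.}
\end{proof}

\begin{lemma}
\label{lem:I}
We have
\[
	\Hs(g-\lambda)=O_P(\beta) ,\qquad
	\sup_{v\in\Pol_{k-1},\ \|v\|=1}|\nu(v)-\mu(v)|=O_P(\eps+b) .
\]
If $\eps+b\le c_\alpha$, then with probability at least $1-\alpha$ the measure
$\nu$ is regular in the sense of section \ref{sec:poly}, and $(\mathcal I)$
holds with $\a\le C$.
\end{lemma}

\begin{proof}
The first bound follows from lemmas \ref{lem:lambda} and \ref{lem:hessian}. For
$v\in\Pol_k$,
\[
	\nu(v)-\mu(v)=\langle v,\,g+\bomega^\top\bPsi-r\rangle .
\]
The span of $\Pol_{k-1}$ and $w_1,\ldots,w_d$ has dimension $O(d^{k-1})$. By
(\ref{eq:linear}), the projection of $g$ onto it is $O_P(\beta)$. This proves
the second bound, and also $\max_i|\nu(w_i)-\mu(w_i)|=O_P(\eps+b)$. Since the
density of $\nu$ is proportional to $e^{P^\bullet+g-\lambda}$, regularity
follows from (\ref{eq:curvature}). Lemma \ref{lem:poly}(b),(d) then gives
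$(\mathcal I)$.

\noindent\textbf{Lemma \ref{lem:I} is proved.}
\end{proof}

\subsection{Concentration Condition $(\mathcal C)$}

By lemmas \ref{lem:R}, \ref{lem:E} and \ref{lem:I}, the first three conditions
hold with probability at least $1-\alpha$ for some $\a=\a(k,a_0,\alpha)$. Since
$\delta\le\eps+b\le c_\alpha$, condition $(\mathcal C)$ holds after we decrease
$c_\alpha$.

\appendix

\section{Technical Results}

\subsection{Functional Inequalities on the Cube}

In this appendix $\nu$ denotes an arbitrary probability measure on $Q$ with
density proportional to $e^\varphi$, where $\varphi$ is smooth. A vector field
$Y$ is \textit{tangent} if $Y_i=0$ on the faces $t_i=\pm1$, for every $i$. Put
$\dv_\nu Y=\dv Y+Y^\top\nabla\varphi$. For tangent $Y$,
\begin{align}
	\nu(G\dv_\nu Y)&=-\nu(Y^\top\nabla G) ,
	\label{eq:parts}\\
	\nu\big((\dv_\nu Y)^2\big)
	&=\nu\Big(\sum_{i,j}\partial_iY_j\,\partial_jY_i
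		-Y^\top\nabla^2\varphi\,Y\Big) .
	\label{eq:bochner}
\end{align}
The first identity is integration by parts. For the second, apply the first
with $G=\dv_\nu Y$, and note that each field $Y_j\,\partial_jY$ is again
tangent, so that its $\dv_\nu$ has mean zero. By density both identities extend
to tangent fields in the Sobolev space $H^1$.

\begin{lemma}
\label{lem:lsi}
If $\Hs(\varphi)\le3/4$, then $\Var_\nu G\le\nu(|\nabla G|^2)$. If
$\Hs(\varphi)\le1/4$, then for all $\kappa\ge2$
\begin{equation}
\label{eq:moments}
	\|G-\nu(G)\|_{\kappa,\nu}\lesssim\sqrt\kappa\,\|\nabla G\|_{\kappa,\nu}
	\lesssim\sqrt\kappa\,\|\nabla G\|_{2,\nu}+\kappa\,\Hs(G) .
\end{equation}
\end{lemma}

\begin{remark}
The first part follows the argument of Helffer and Ledoux \cite{Ledoux}. The
second uses the Gaussian smoothing of Bauerschmidt and Bodineau \cite{BB}.
Moment bounds are iterated here and below as in \cite{AW}.
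\end{remark}

\begin{proof}
In one variable, let $v(\pm1)=0$ and $z=ve^{\varphi/2}$. Then
\[
	\int_{-1}^1v'^2e^\varphi
	=\int_{-1}^1z'^2+\Big(\frac{\varphi'^2}4+\frac{\varphi''}2\Big)z^2
	\ge\Big(\frac{\pi^2}4-\frac{\Hs(\varphi)}2\Big)\int_{-1}^1v^2e^\varphi .
\]
Let $G$ be a nonconstant Neumann eigenfunction,
$\dv_\nu\nabla G=-\gamma G$. Since $Q$ is convex, $G\in H^2$
\cite[Section 3.2]{Grisvard}, so $\nabla G$ is a tangent $H^1$ field. Use
(\ref{eq:bochner}), drop the terms with $i\ne j$, and apply the last display to
$\partial_iG$ in the variable $t_i$:
\[
	\gamma\,\nu(|\nabla G|^2)=\nu\big((\dv_\nu\nabla G)^2\big)
	\ge\Big(\frac{\pi^2}4-\frac32\Hs(\varphi)\Big)\nu(|\nabla G|^2) .
\]
Hence $\gamma\ge1$, which is the Poincar\'e inequality.

For the second part we use the Bakry--\'Emery criterion and Herbst's argument
\cite{BGL}. If a probability measure on a convex set has a log-density with
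Hessian $\preceq-\mathbf I/4$, then $\Ent(G^2)\le8\,\E|\nabla G|^2$, and
linear functions of norm one are sub-Gaussian with variance proxy $4$.

Let $T\sim\nu$, and let $S$ be the sum of $T$ and an independent
$\mathcal N(0,2\mathbf I)$ vector. The law $\nu_y$ of $T$ given $S=y$ has a
log-density with Hessian between $-\frac34\mathbf I$ and $-\frac14\mathbf I$.
By the first part its covariance is $\preceq\mathbf I$. So the log-density of
$S$ has Hessian
$-\frac12\mathbf I+\frac14\Cov_{\nu_y}(T)\preceq-\frac14\mathbf I$, and the
criterion applies both to $\nu_y$ and to $S$. Put $G_1(y)=\nu_y(G^2)^{1/2}$.
The entropy inequality and the sub-Gaussian bound give
\[
	|\nabla G_1|^2=\frac{|\Cov_{\nu_y}(G^2,T)|^2}{16\,\nu_y(G^2)}
	\le\frac12\Ent_{\nu_y}(G^2) .
\]
Therefore
\[
	\Ent_\nu(G^2)=\E\Ent_{\nu_S}(G^2)+\Ent\big(G_1(S)^2\big)
	\le40\,\nu(|\nabla G|^2) .
\]
By the theorem of Aida and Stroock \cite{AS}, this logarithmic Sobolev
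inequality implies the first bound in (\ref{eq:moments}) for all Lipschitz $G$,
with a universal constant. The second bound is the first one applied to the
$\Hs(G)$-Lipschitz function $|\nabla G|$.

\noindent\textbf{Lemma \ref{lem:lsi} is proved.}
\end{proof}

\subsection{Polynomials under a Regular Measure}
\label{sec:poly}

We call $\nu$ \textit{regular} if $\Hs(\varphi)\le1/4$ and $\nu(w_i)\ge a_0/2$
for all $i$. By (\ref{eq:curvature}), $\mu$ is regular.

\begin{lemma}
\label{lem:poly}
Let $\nu$ be regular and $q\in\Pol_l$ with $l\le2k$. Then
\begin{itemize}
\item[(a)] $\|\nabla q\|_{2,\nu}^2\lesssim\Var_\nu q$;
\item[(b)] $\|q\|_{\kappa,\nu}\lesssim\kappa^{l/2}\|q\|_{2,\nu}$ for
$\kappa\ge2$;
\item[(c)] $\sup_Q|\nabla^jq|\lesssim d^{(l-j)/2}\|q\|_{2,\nu}$ for
$0\le j\le l$.
\end{itemize}
These bounds also hold for polynomials with values in any Euclidean space.
Furthermore,
\begin{itemize}
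\item[(d)] if $|\nu(v)-\mu(v)|\le c\|v\|$ on $\Pol_{k-1}$ with $c$ small
enough, then $\Var_\nu q\asymp\Var_\mu q$ on $\Pol_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\partial_i\varphi$ is $1/4$-Lipschitz, so its variance is at most
$1/16$. By (\ref{eq:parts}), $\nu(w_i\partial_i\varphi)=2\nu(t_i)$. Together
with $\nu(w_i)\ge a_0/2$ this gives $\nu(|\partial_i\varphi|)\le C$. The total
variation of the marginal density of $t_i$ is at most
$\nu(|\partial_i\varphi|)$, so this density is bounded. Hence
$\nu(w_i\le x)\le Cx$.

We prove (a)--(c) by induction on $l$, the case $l=0$ being trivial. The
vector-valued bounds follow from the scalar ones by summing squares, with
Minkowski's inequality for (b). Let $v\in\Pol_{l-1}$. By (b), for a small
constant $x$,
\[
	\nu(w_iv^2)\ge x\big(\|v\|_{2,\nu}^2-\sqrt{Cx}\,\|v\|_{4,\nu}^2\big)
	\ge c\|v\|_{2,\nu}^2 .
\]
Consider the tangent field $Y_i=w_i\partial_iq$. By (\ref{eq:bochner}), and by
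(a) for $\nabla q$,
\[
	\|\dv_\nu Y\|_{2,\nu}\lesssim\|\nabla^2q\|_{2,\nu}+\|\nabla q\|_{2,\nu}
	\lesssim\|\nabla q\|_{2,\nu} .
\]
Now (\ref{eq:parts}) gives
\[
	c\|\nabla q\|_{2,\nu}^2\le\nu(Y^\top\nabla q)
	\le(\Var_\nu q)^{1/2}\|\dv_\nu Y\|_{2,\nu} ,
\]
and (a) follows. Part (b) follows from (\ref{eq:moments}), from (b) for
$\nabla q$, and from (a). For $j\ge1$, part (c) follows from (c) for $\nabla q$
and from (a). For $j=0$ use $|q|\le|\nu(q)|+2\sqrt d\,\sup_Q|\nabla q|$.

Iterating the Poincar\'e inequality for the upper bound, and (a) for the lower
bound, we obtain
\[
	\Var_\nu q\asymp\sum_{j=1}^k|\nu(\nabla^jq)|^2 ,\qquad q\in\Pol_k ,
\]
and likewise for $\mu$. The right side involves only moments of order at most
$k-1$. Under the assumption of (d), for $j\ge1$,
\[
	|\nu(\nabla^jq)-\mu(\nabla^jq)|\le c\|\nabla^jq\|
	\lesssim c\,(\Var_\mu q)^{1/2} .
\]
This proves (d).

\noindent\textbf{Lemma \ref{lem:poly} is proved.}
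\end{proof}

We record two consequences for $\mu$. Applying (c) to $y^\top\bPsi$ with
$|y|=1$ gives, for unit vectors $e_1,\ldots,e_j$,
\begin{equation}
\label{eq:Psi}
	\sup_Q|\partial_{e_1}\cdots\partial_{e_j}\bPsi|\lesssim d^{(k-j)/2} ,
	\qquad j\ge0 .
\end{equation}
For $q\in\Pol_k$, parts (b) and (c) give
$\|q\|_{\kappa,\mu}\lesssim\min(\kappa,d)^{k/2}\|q\|\le\kappa\,d^{k/2-1}\|q\|$.
Hence
\begin{equation}
\label{eq:exp}
	\mu(e^{8|q|})\le2\qquad\text{if }q\in\Pol_k ,\quad\|q\|\le cd^{1-k/2} .
\end{equation}

\subsection{Powers of the Reproducing Kernel}

The next lemma is where the parity of $k$ enters. Recall that $\K^2$ and $\K^3$
are pointwise powers, viewed as integral operators. We put $\Pol_{-1}=\{0\}$.

\begin{lemma}
\label{lem:kernel}
Let $0\le j\le k+1$. For every symmetric matrix $A$ and every
$v\perp\Pol_{j-1}$,
\begin{align}
	\|\nabla^j(\bPsi^\top A\bPsi)\|^2&\lesssim d^{k-\lceil j/2\rceil}|A|^2 ,
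	\label{eq:form}\\
	\langle v,\K^2v\rangle=|\mu(v\bPsi\bPsi^\top)|^2
	&\lesssim d^{k-\lceil j/2\rceil}\|v\|^2 .
	\label{eq:K2}
\end{align}
Moreover, $\|\K^3\|_{\op}\lesssim M$.
\end{lemma}

\begin{proof}
Choose the orthonormal basis $(\psi_\alpha)$ of $\Theta$ so that
$\bPsi^\top A\bPsi=\sum_\alpha A_\alpha\psi_\alpha^2$. Up to permutations of
indices, its $j$-th derivative is a sum of $2^j$ tensors
\[
	\sum_\alpha A_\alpha\nabla^i\psi_\alpha\otimes\nabla^{j-i}\psi_\alpha ,
	\qquad i\ge\lceil j/2\rceil .
\]
Fix a point $t$ and a component $\partial_I$ of $\nabla^{j-i}$. Apply lemma
\ref{lem:poly}(c) to the polynomial with coefficients
$A_\alpha\partial_I\psi_\alpha(t)$, and sum over $I$. The squared norm of the
tensor at $t$ is thus at most
$Cd^{k-i}\sum_\alpha A_\alpha^2|\nabla^{j-i}\psi_\alpha(t)|^2$. Integration and
lemma \ref{lem:poly}(a) give (\ref{eq:form}).

For smooth $G$ there is a unique $q\in\Pol_{j-1}$ with $\mu(\nabla^i(G-q))=0$
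for all $i<j$, because these equations form a triangular system. We call $q$
the \textit{averaged Taylor polynomial} of $G$. By the Poincar\'e inequality,
\begin{equation}
\label{eq:taylor}
	\|G-q\|\le\|\nabla(G-q)\|\le\ldots\le\|\nabla^jG\| .
\end{equation}
Take $A=\mu(v\bPsi\bPsi^\top)$ and $G=\bPsi^\top A\bPsi$. Then
$|A|^2=\langle v,G-q\rangle\le\|v\|\,\|\nabla^jG\|$, and (\ref{eq:K2}) follows
from (\ref{eq:form}).

Now choose a basis adapted to the spaces $\Pol_j\ominus\Pol_{j-1}$, whose
dimensions are at most $d^j$. By (\ref{eq:K2}),
\[
	\langle1,\K^31\rangle=\sum_\alpha\langle\psi_\alpha,\K^2\psi_\alpha\rangle
	\lesssim\sum_{j=1}^kd^{k+\lfloor j/2\rfloor}\lesssim M .
\]
For any $v\in L^2(\mu)$, lemma \ref{lem:poly}(b) and (\ref{eq:Psi}) give
\[
	|\partial_e(\K^3v)(t)|
	\le3\|\K(t,\cdot)\|_{8,\mu}^2\|\partial_e\K(t,\cdot)\|_{4,\mu}\|v\|
	\lesssim d^{(3k-1)/2}\|v\|\le M\|v\| .
\]
So $\Var_\mu(\K^3v)\lesssim M^2\|v\|^2$. With $v=1$ we get
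$\|\K^31\|\lesssim M$. For general $v$, the mean
$\mu(\K^3v)=\langle\K^31,v\rangle$ is then $O(M\|v\|)$ as well.

\noindent\textbf{Lemma \ref{lem:kernel} is proved.}
\end{proof}

\begin{lemma}
\label{lem:shift}
There is $s_0\in\Theta$ such that, with $u_0=(\Delta-p)/(2N)-s_0$,
\begin{equation}
\label{eq:shift}
	\|u_0\|\le\|\nabla u_0\|\lesssim\eta ,\qquad \Hs(s_0)\lesssim\beta^2 .
\end{equation}
Any such $s_0$ satisfies $\|s-s_0\|\lesssim\eta$ and
$\|s\|+\|s_0\|\lesssim\beta\sqrt{p/N}$.
\end{lemma}

\begin{proof}
Let $q\in\Pol_k$ be the averaged Taylor polynomial of $\Delta$. Since
$\mu(q)=\mu(\Delta)=p$, we can put $s_0=(q-p)/(2N)$. By (\ref{eq:form}) with
$A=\mathbf I_p$,
\[
	\|\nabla^{k+1}\Delta\|^2\lesssim d^{2k-\lfloor k/2\rfloor-1}\le M ,
\]
so (\ref{eq:taylor}) gives the first bound.

By (\ref{eq:Psi}), the derivatives of $\Delta$ of order $j$ along unit vectors
are $O(d^{k-j/2})$ on $Q$. The same holds for $q$, by downward induction from
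$j=k+1$. Indeed, for $j\le k$ such a derivative of $q$ has the same mean as the
corresponding derivative of $\Delta$. Its gradient is $O(d^{k-(j+1)/2})$ by
induction, and $Q$ has diameter $2\sqrt d$. The case $j=2$ gives the second
bound.

Finally, $s-s_0=\Pi u_0$ and $2N\|s\|\le\|\nabla\Delta\|\lesssim d^{k-1/2}$.

\noindent\textbf{Lemma \ref{lem:shift} is proved.}
\end{proof}

\subsection{Computations for the Flat Density}

From now on $F=\mu$ is uniform. Let $\psi_j$ be the Legendre polynomials,
orthonormal for the uniform probability on $[-1,1]$. For a multi-index $\alpha$
put $\psi_\alpha(t)=\prod_i\psi_{\alpha_i}(t_i)$ and $|\alpha|=\sum_i\alpha_i$.
We take $\bPsi=(\psi_\alpha)_{1\le|\alpha|\le k}$. Note that
$\psi_1^2=1+\tau\psi_2$ with $\tau=2/\sqrt5$, so $\tau\psi_2(0)=-1$. Recall
that $m=\lfloor k/2\rfloor$, so $M=d^{k+m}$.

\begin{lemma}
\label{lem:legendre}
The choice $s_0=s$ satisfies (\ref{eq:shift}). Put
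$M_3=\langle1,\K^31\rangle$ and $M_\perp=\|\Delta-p-\Pi\Delta\|^2$. As
$d\to\infty$,
\begin{align*}
	\frac{M_3}M&\to\frac1{(m!)^3} ,&
	\frac{M_\perp}M&\to0 &&(k\text{ even}),\\
	\frac{M_3}M&\to\frac3{(m!)^2(m+1)!} ,&
	\frac{M_\perp}M&\to\frac{(4/5)^{m+1}}{(m!)^2(m+1)!} &&(k\text{ odd}).
\end{align*}
Also $\Delta(0)\asymp d^m$, $\ \|\Pi\Delta\|\asymp d^{k-1/2}$, and
$\ (\Pi\Delta)(0)/p\to\sum_{j=1}^m(-1)^j\binom kj$.
\end{lemma}

\begin{proof}
We have $M_3=\sum\mu(\psi_\alpha\psi_{\alpha'}\psi_{\alpha''})^2$, a sum of
bounded terms. In a nonzero term, every coordinate that is used occurs in at
least two factors and has an even total exponent. So at most $k+m$ coordinates
are used. The terms with fewer coordinates contribute $O(M/d)$.

If exactly $k+m$ coordinates are used, each has exponents $1,1,0$ in some
order, and the term equals $1$. Such terms correspond to ordered triples of
disjoint sets of coordinates with total size $k+m$, any two of which have total
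size at most $k$. Each set then has size at least $m$. The sizes are $(m,m,m)$
for even $k$, and a permutation of $(m+1,m,m)$ for odd $k$. This gives the
limits for $M_3$.

For a multi-index $\gamma\ne0$,
\[
	\Delta_\gamma:=\langle\Delta,\psi_\gamma\rangle
	=\sum_{|\alpha|\le k}\prod_i\mu(\psi_{\alpha_i}^2\psi_{\gamma_i}) .
\]
A term vanishes unless every $\gamma_i$ is even and $\alpha_i\ge\gamma_i/2$.
Let $|\gamma|=2j\le2k$. The number of such $\alpha$ is $\binom{d+k-j}{k-j}$, so
$\Delta_\gamma=O(d^{k-j})$. If all nonzero entries of $\gamma$ equal $2$, then
\begin{equation}
\label{eq:coefficient}
	\Delta_\gamma\sim\frac{\tau^jd^{k-j}}{(k-j)!} ,
\end{equation}
because all but a fraction $O(1/d)$ of these $\alpha$ equal $1$ on the support
of $\gamma$. There are $\binom dj$ such $\gamma$, and $O(d^{j-1})$ other
multi-indices with even entries and $|\gamma|=2j$.

The sum $M_\perp=\sum_{|\gamma|>k}\Delta_\gamma^2$ is therefore dominated by
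the terms (\ref{eq:coefficient}) with $j=m+1$:
\[
	M_\perp\sim\frac{\tau^{2m+2}\,d^{2k-m-1}}{(m+1)!\,((k-m-1)!)^2} .
\]
This gives the limits for $M_\perp$. In the same way, $\|\Pi\Delta\|^2$ is
dominated by $j=1$, and
\[
	(\Pi\Delta)(0)
	=\sum_{j=1}^m\frac{(\tau\psi_2(0))^j}{j!\,(k-j)!}\,d^k+o(d^k) .
\]
Only multi-indices with even entries contribute to $\Delta(0)$, so
$\Delta(0)\asymp d^m$.

For $s_0=s$, the first bound in (\ref{eq:shift}) follows from
$M_\perp\lesssim M$ and lemma \ref{lem:poly}(a). The absolute values in the
$i$-th row of $\nabla^2\Pi\Delta$ sum to at most
$C\sum_{\gamma\colon\gamma_i>0}|\Delta_\gamma|\lesssim d^{k-1}$, which gives
the second bound.

\noindent\textbf{Lemma \ref{lem:legendre} is proved.}
\end{proof}

The next lemma sharpens lemma \ref{lem:poly}(d).

\begin{lemma}
\label{lem:cov}
Let $\nu$ be regular. Suppose that $\Hs(\varphi)\le\sigma$ and that
$|\nu(v)-\mu(v)|\le\sigma\|v\|$ on $\Pol_{k-1}$, where $\sigma\le c$. Then
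\[
	|\Cov_\nu(q,q')-\Cov_\mu(q,q')|\lesssim\sigma\|q\|\,\|q'\| ,\qquad
	q,q'\in\Pol_k .
\]
\end{lemma}

\begin{proof}
By lemma \ref{lem:poly}, $\|v\|_{4,\nu}\lesssim\|v\|$ on $\Pol_{k-1}$ and
$\Var_\nu q\lesssim\|q\|^2$ on $\Pol_k$. The function $\partial_i\varphi$ is
$\sigma$-Lipschitz, and $\nu(w_i\partial_i\varphi)=2\nu(t_i)=O(\sigma)$. Hence
$\|\partial_i\varphi\|_{4,\nu}\lesssim\sigma$.

For a vector $v=(v_1,\ldots,v_d)$ of polynomials of degree at most $k-1$, put
\[
	S_0(v)=\sum_i\partial_i(w_iv_i) ,\qquad
	S(v)=\sum_iw_iv_i\,\partial_i\varphi .
\]
Their sum is the $\dv_\nu$ of a tangent field. By (\ref{eq:parts}) for $\mu$,
we have $\mu(S_0(v))=0$ and $\|S_0(v)\|^2\le\|v\|\,\|\nabla S_0(v)\|$. So
$\|S_0(v)\|\lesssim\|v\|$ by lemma \ref{lem:poly}(a). If $\deg v\le k-2$, then
$S_0(v)\in\Pol_{k-1}$, and therefore
\begin{equation}
\label{eq:Smean}
	|\nu(S(v))|=|\nu(S_0(v))|\lesssim\sigma\|v\| .
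\end{equation}
We claim that for $\deg v\le k-1$
\begin{equation}
\label{eq:Svar}
	\Var_\nu S(v)\lesssim\sigma^2\|v\|^2 .
\end{equation}
Use the Poincar\'e inequality and
\[
	\partial_jS(v)=\sum_iw_iv_i\,\partial_i\partial_j\varphi
	-2t_jv_j\,\partial_j\varphi+S(\partial_jv) .
\]
After squaring, integrating and summing over $j$, the first two terms give
$O(\sigma^2\|v\|^2)$. So does the third, by induction on the degree,
(\ref{eq:Smean}) and $\sum_j\|\partial_jv\|^2\lesssim\|v\|^2$. This proves
(\ref{eq:Svar}).

We now prove the lemma for $q,q'\in\Pol_l$ by induction on $l\le k$. Legendre's
equation gives
$S_0(\nabla\psi_\alpha)=-\sum_i\alpha_i(\alpha_i+1)\psi_\alpha$. So there is
$y\in\Pol_l$ with $q-\mu(q)=-S_0(\nabla y)$ and $\|y\|\le\|q\|$. By
(\ref{eq:parts}),
\[
	\Cov_\nu(q,q')=\sum_i\nu(w_i\,\partial_iy\,\partial_iq')
	+\Cov_\nu(S(\nabla y),q') .
\]
The last term is $O(\sigma\|q\|\,\|q'\|)$ by (\ref{eq:Svar}). For $\mu$ the
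same identity holds without the last term.

Expand $y=\sum_j\psi_j(t_i)y_{ij}$ and $q'=\sum_j\psi_j(t_i)q'_{ij}$, with
coefficients free of $t_i$. For $j\ge1$ these coefficients lie in
$\Pol_{l-1}$. Given the other coordinates, the log-density of $t_i$ under $\nu$
oscillates by at most $2|\partial_i\varphi(t)|+4\sigma$. So the conditional
mean of $w_i\psi_j'(t_i)\psi_{j'}'(t_i)$ is
$j(j+1)\mathbf 1_{j=j'}+O(|\partial_i\varphi|+\sigma)$. By H\"older's
inequality, the induction hypothesis and the assumption on the means,
\[
	\nu(w_i\,\partial_iy\,\partial_iq')
	=\sum_{j\ge1}j(j+1)\mu(y_{ij}q'_{ij})
	+O\Big(\sigma\sum_{j,j'\ge1}\|y_{ij}\|\,\|q'_{ij'}\|\Big) .
\]
The main term equals $\mu(w_i\,\partial_iy\,\partial_iq')$. It remains to sum
over $i$, using $\sum_i\sum_{j\ge1}\|y_{ij}\|^2\le k\|y\|^2$ and the same bound
for $q'$.

\noindent\textbf{Lemma \ref{lem:cov} is proved.}
\end{proof}

\begin{lemma}
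\label{lem:g2}
The polynomial $R=\Pi g_2$ satisfies $\E\,\Hs(R)\lesssim\beta^2$. As
$d\to\infty$,
\[
	\|R\|^2=(1+o_P(1))\frac{M_3}{2N^2} .
\]
\end{lemma}

\begin{proof}
For $v\in\Theta$, let $A_v$ be the operator $q\mapsto\Pi(vq)$ on $\Theta$, and
let $v^-$ be the projection of $v$ onto $\Pol_{k-1}$. Apply lemma \ref{lem:cov}
with $\varphi=xv$ and let $x\downarrow0$. We may take
$\sigma=x(\Hs(v)+\|v^-\|)+o(x)$. For $q,q'\in\Theta$, the derivative of
$\Cov_\nu(q,q')$ at $x=0$ is $\mu(vqq')$. Hence
\[
	\|A_v\|_{\op}\lesssim\Hs(v)+\|v^-\| .
\]
By lemma \ref{lem:hessian} and (\ref{eq:linear}), which also holds for $g_I$,
we get $\E\|A_{g_I}\|_{\op}\lesssim\beta$ for every $I$. Now $R$ is twice the
average of $A_{g_I}g_{I^c}$ over all subsets $I$, and $g_I$, $g_{I^c}$ are
independent. A second use of lemma \ref{lem:hessian}, conditionally on $g_I$,
gives $\E\,\Hs(R)\lesssim\beta^2$.

By orthogonality, $\E\|R\|^2=\binom N2N^{-4}M_3\asymp\eta^2$. Write
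$R=R'+R''$, where $R''=N^{-1}\Pi(J_1g')$ and $g'=g_{\{2,\ldots,N\}}$. Then $R'$
does not depend on $T_1$, and the Efron--Stein inequality gives
\[
	\Var\|R\|^2\le N\,\E\big(2\langle R',R''\rangle+\|R''\|^2\big)^2 .
\]
Here $\langle R',R''\rangle=N^{-1}\Pi(R'g')(T_1)$ and
$\E\|R''\|^2\lesssim\eta^2/N$. Lemma \ref{lem:poly}(b), applied on $Q$ and on
the cube $Q^N$, gives
\[
	\E\|R'g'\|^2\lesssim\E\big(\|R'\|^2\|g'\|^2\big)\lesssim\frac{\eta^2p}N ,
	\qquad \E\|R''\|^4\lesssim\frac{\eta^4}{N^2} .
\]
Thus $\Var\|R\|^2\lesssim\eta^4(p/M+1/N)=o(\eta^4)$.

\noindent\textbf{Lemma \ref{lem:g2} is proved.}
\end{proof}

\end{document}
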